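# Conditioning thresholds for black-box maximization of submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Malherbe et al. measure the difficulty of a function on $\{0,1\}^d$ by its conditioning number $c$, the ratio between its Lipschitz constant $k$ and its rate of decrease away from its unique maximizer. Their evaluation bounds for tree search are exponential in $d$ for every $c$. We study how far these bounds can be improved when the function is also submodular, and we find two sharp thresholds for randomized algorithms.

The first is $1+\sqrt2$. Above it, subexponentially many evaluations cannot guarantee an error asymptotically smaller than $kd/4$, which is attainable with no conditioning at all. Below it, $O(d)$ evaluations improve the constant $1/4$. The second is $1+1/\ln 2$, and it concerns exact optimization from a point within distance $r$ of the maximizer. Below it, $2^{O(r)}d\log d$ evaluations suffice. Above it, $(d/r)^{\Omega(r)}$ are necessary when $d/r$ is large.

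We also find the maximizer with $O(d\log^2 d)$ evaluations and no starting point when $c<1+2/\sqrt3$, although local search can fail for every $c>2$. Polynomial-time exact optimization remains open for $1+2/\sqrt3\le c\le1+\sqrt2$.

## 1 Introduction

A black-box function should be easier to optimize when its maximizer stands out. Malherbe et al. [12] quantified this on the hypercube: a $k$-Lipschitz function has conditioning number at most $c$ if it loses at least $k/c$ per unit of Hamming distance from its maximizer. They state a linear convergence rate for two tree searches, OLTS and OCTS, but their bounds on the start and the time scale of the linear phase are $2^{\Theta(d)}$. For unrestricted functions, a simple plateau shows that exponential cost is unavoidable for every $c>1$ (Appendix A).

Submodularity is one of the structural properties that [12] explicitly sets aside. It holds for cuts, for coverage minus a linear cost, and for the penalized independent set objective in their benchmark. On its own, it does not make exact maximization tractable [9]. In this work, we ask what submodularity and conditioning achieve together. The answers involve three constants:

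$$c_0=1+\frac{2}{\sqrt3}\approx2.155,\qquad c_1=1+\sqrt2\approx2.414,\qquad c_2=1+\frac1{\ln2}\approx2.443 .$$

All the following results concern submodular functions, randomized algorithms and a fixed value of $c$.

First, for $c>c_1$, every algorithm needs exponentially many evaluations to improve on the error $kd/4$ by a constant factor. The same holds for improving on the distance $d/2$ to the maximizer (Theorem 4.1). Both statements are sharp: for $c<c_1$, both improvements are obtained in expectation with $O(d)$ evaluations (Theorem 4.3).

Second, for $c<c_0$, we find the exact maximizer with $O(d\log^2d)$ evaluations (Theorem 4.4). This range contains functions with a spurious maximum that dominates a ball of linear radius.

Third, given a root within distance $r$ of the maximizer, a search with a constant branching factor exists for $c<c_2$. For $c>c_2$ and large $d/r$, every algorithm must examine a fixed power of the volume of the ball of radius $r$ (Theorems 5.2 & 5.3).

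We do not determine the threshold for exact optimization in polynomial time. Our results place it between $c_0$ and $c_1$. All proofs are in the appendices.

## 2 Problem setting & related work

**Setup.** Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $d_H$ be the Hamming distance. A function $f:\mathcal X\to\mathbb R$ is submodular if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$. We assume neither monotonicity nor nonnegativity.

**Definition 2.1. (Conditioned submodular functions).** For $k>0$ and $c\ge1$, the class $\mathcal S_d(k,c)$ consists of the submodular functions that are $k$-Lipschitz for $d_H$ and have a point $x^*$ such that

$$f(x)\le f(x^*)-\frac kc\,d_H(x,x^*)\qquad\text{for all }x\in\mathcal X .$$

These are the submodular functions with conditioning number at most $c$ in the sense of [12, Definition 4.2]. An algorithm chooses evaluation points $x_1,x_2,\dots$ adaptively and may use randomness. Its output counts as an evaluation point. The lower bounds allow unlimited computation. The algorithms receive $c$ and perform polynomially many arithmetic operations per evaluation.

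**Preliminaries.** Each marginal value of a submodular function lies between the corresponding marginals at $\mathbf 0$ and $\mathbf 1$. The smallest Lipschitz constant can therefore be computed with $2d+2$ evaluations, and we normalize $k=1$ in the algorithms and proofs.

The baseline is the randomized double greedy algorithm [2]. With $O(d)$ evaluations, it returns $X$ such that $4\,\mathbb Ef(X)\ge2f(x^*)+f(\mathbf 0)+f(\mathbf 1)$. Since $d_H(\mathbf 0,x^*)+d_H(\mathbf 1,x^*)=d$, every $k$-Lipschitz submodular function satisfies

$$f(x^*)-\mathbb Ef(X)\le kd/4. \tag{1}$$

**Notations.** We write $\kappa=1/c$, $\kappa_j=1/c_j$ and $\ell=\ln2$, so that

$$\kappa_0=2\sqrt3-3,\qquad \kappa_1=\sqrt2-1,\qquad \kappa_2=\ell/(1+\ell).$$

The coordinatewise product is $\odot$, the projection onto $[0,1]^d$ is $\Pi$, and $t_+=\max(t,0)$. For $p\in[0,1]^d$, we set $p(S)=\sum_{i\in S}p_i$, $|p|=\sum_ip_i$ and $V(p)=\sum_ip_i(1-p_i)$. Finally, $X\sim p$ means that the bits of $X$ are independent with means $p_i$.

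### 2.1 Related solution strategies

**Optimistic search.** OLTS and OCTS [12] adapt optimistic optimization [13] to the hypercube. They discard cells using Lipschitz upper bounds. Our algorithms instead derive linear inequalities that the unknown maximizer must satisfy.

**Stability and sharpness.** Exact recovery of a prominent optimum is the theme of Bilu–Linial stability [1]. Chatziafratis et al. [5] give tight recovery thresholds for greedy algorithms and local search on stable monotone submodular problems. Pokutta et al. [15] improve the greedy approximation ratio under sharpness conditions, for monotone functions with a cardinality constraint. Rubinstein and Zhao [16] study fixed-parameter approximation under a cardinality constraint. We know of no earlier algorithm-independent threshold for the class of Definition 2.1.

**Submodular maximization.** We use the multilinear extension [3], its standard first-order inequalities [6], and Edmonds' greedy vectors [7]. Integrating gradients along a path comes from continuous greedy and non-oblivious search [3, 10, 20], and related additive guarantees appear in [18]. The ascent rule is exponential weights [4], and the repeated descents of Section 5 follow Schöning [17].

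**Oracle lower bounds.** Our hard instances follow the hidden-set method [9, 14, 19], which remains the source of recent hardness results [8]. The instance of Feige et al. [9] has two antipodal maximizers, so it has no finite conditioning number. Theorem 4.1 reverses the sign of its hidden term on one side. Theorem 5.3 couples two coverage-type instances, using a slowly varying cutoff in the manner of Vondrák [19]. The new points are the control of the conditioning number on the whole cube and the algorithms that match the resulting constants.

## 3 Continuous representation of the combinatorial space

Let $F(x)=\mathbb E_{X\sim x}f(X)$ be the multilinear extension of $f\in\mathcal S_d(1,c)$, and let $G=f(x^*)-F$. The function $F$ is submodular on $[0,1]^d$ and concave along nonnegative directions [3]. Its partial derivatives lie in $[-1,1]$. Evaluating $f$ at $X\sim x$ and at its $d$ neighbors gives an unbiased estimate $\widehat\nabla F(x)\in[-1,1]^d$ of the gradient.

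**Lemma 3.1. (First-order inequalities).** *For $f\in\mathcal S_d(1,c)$ and $x\in[0,1]^d$,*

$$G(x)\ge\kappa\|x-x^*\|_1, \tag{2}$$

$$G(x)\le\langle\nabla F(x),(\mathbf 1-x)\odot x^*\rangle+\langle x,\mathbf 1-x^*\rangle, \tag{3}$$

$$G(x)\le-\langle\nabla F(x),x\odot(\mathbf 1-x^*)\rangle+\langle\mathbf 1-x,x^*\rangle, \tag{4}$$

$$2G(x)\le\langle\nabla F(x),x^*-x\rangle+\|x-x^*\|_1. \tag{5}$$

Because $x^*$ is a vertex, $\|x-x^*\|_1=|x|+\langle\mathbf 1-2x,x^*\rangle$. All four right-hand sides are therefore affine in $x^*$. We will combine such inequalities so that the unknown value $f(x^*)$ cancels, leaving a direction that points toward $x^*$.

We call $v:[0,1]^d\to\mathbb R^d$ a *field* if, for every $p$, a random vector $\hat v\in[-3,3]^d$ with mean $v(p)$ can be drawn using $O(d)$ evaluations. Our algorithms follow fields with the same routine.

---

**Algorithm 1** Ascent$(v,p^1,\eta,T)$

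1. For $t=1,\dots,T$, draw a fresh estimate $\hat v$ of $v(p^t)$ and set, for all $i$,
$$p_i^{t+1}=\frac{p_i^te^{\eta\hat v_i}}{1-p_i^t+p_i^te^{\eta\hat v_i}}.$$
2. Return $p^\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

---

**Lemma 3.2. (Guarantee for the ascent).** *Let $p^1\in(0,1)^d$, $0<\eta\le1/3$ and $y\in\mathcal X$. Set $\mathrm{KL}(y,p)=-\ln\mathbb P_{X\sim p}(X=y)$. The output $p$ of Algorithm 1 satisfies*

$$\mathbb E\langle v(p),y-p\rangle\le\frac{\mathrm{KL}(y,p^1)}{\eta T}+9\eta\,\mathbb EV(p).$$

## 4 Submodularity and conditioning: the cold start case

In this section, the algorithm has no information on the location of $x^*$.

### 4.1 A lower bound for all algorithms

**Theorem 4.1. (Lower bound above $1+\sqrt2$).** *Let $c>c_1$, let $0<\varepsilon\le\kappa_1-1/c$, and let $d$ be even. For every randomized algorithm and every budget $n$, there is $f\in\mathcal S_d(k,c)$ such that, with probability at least $1-2ne^{-\varepsilon^2d/4}$,*

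$$f(x^*)-\max_{t\le n}f(x_t)\ge(1-\varepsilon)^2\,\frac{kd}4\qquad\text{and}\qquad\min_{t\le n}d_H(x_t,x^*)\ge(1-\varepsilon)\,\frac d2 .$$

Together with (1), this shows that the minimax expected error is $(1/4+o(1))kd$ for every $c>c_1$ and every subexponential budget that is large enough to run double greedy. In this range, no choice of tree or node selection rule can benefit from the conditioning number at leading order.

### 4.2 A direction toward the maximizer

To go beyond local search, we apply (2) at a point that depends on $x^*$ and is biased away from it. Fix vectors $a\le b$ in $[0,1]^d$ and define

$$z(y)=y\odot a+(\mathbf 1-y)\odot b,\qquad\Delta(y)=\langle y,\mathbf 1-a\rangle+\langle\mathbf 1-y,b\rangle .$$

The point $z(x^*)$ is at distance $\Delta(x^*)$ from $x^*$. We cannot evaluate $F$ there, but submodularity bounds this value through a chain of points that we can evaluate. We then bound $G$ on that chain by integrating (5) along rays from the current estimate $p$.

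---

**Algorithm 2** Direction$(p,a,b)$

1. Draw $\theta$ uniformly in $[0,1]$ and, independently, $t$ with density $2t^{-3}$ on $[1,\infty)$.
2. Set $z^\theta=z(\mathbb I\{p>\theta\})$, $x=\Pi(p+t(z^\theta-p))$ and $\hat m=\frac12(\widehat\nabla F(x)+\mathbf 1-2x)$.
3. Sort the coordinates so that $p_{i_1}\ge\dots\ge p_{i_d}$. Let $y^j$ be the indicator of $\{i_1,\dots,i_j\}$.
4. Draw $U$ uniformly in $[0,1]^d$. Set $X^j=\mathbb I\{U<z(y^j)\}$ for $0\le j\le d$, and $\hat g_{i_j}=f(X^j)-f(X^{j-1})$.
5. Return $\hat m-\hat g$.

---

The procedure uses $2d+2$ evaluations and returns a vector in $[-2,2]^d$. Denote its mean by $u(p,a,b)$. For scalars $p,z\in[0,1]$, let

$$\gamma_p(z)=p(1-p)(1+s^2)+(1-2p)(z-p),$$

where $s=(p-z)/p$ if $z<p$, $s=(z-p)/(1-p)$ if $z>p$, and $s=0$ if $z=p$.

**Proposition 4.2. (A linear inequality for the maximizer).** *For $f\in\mathcal S_d(1,c)$ and $p,a,b\in[0,1]^d$ with $a\le b$,*

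$$\langle u(p,a,b),x^*-p\rangle\ge\kappa\,\Delta(x^*)-\sum_{i=1}^d\big[p_i\gamma_{p_i}(a_i)+(1-p_i)\gamma_{p_i}(b_i)\big].$$

### 4.3 Theoretical guarantees

At the center of the cube, Proposition 4.2 matches the lower bound.

**Theorem 4.3. (Sharpness of $1+\sqrt2$).** *Let $c<c_1$ and $\delta=1/c-\kappa_1$. There are algorithms with the following guarantees for every $f\in\mathcal S_d(k,c)$.*

*(i) With $O(d)$ nonadaptive evaluations, the output $X$ satisfies $\mathbb E\,d_H(X,x^*)\le(1-\delta/\sqrt2)\,d/2$.*

*(ii) With $O(d/\delta^4)$ evaluations, the output $X$ satisfies $f(x^*)-\mathbb Ef(X)\le(1/4-\delta^2/16)\,kd$.*

For slightly smaller $c$, suitable choices of $a$ and $b$ give a useful direction at every $p$. This yields exact optimization.

**Theorem 4.4. (Exact optimization with a near-linear budget).** *Let $c<c_0$, $\delta=1/c-\kappa_0$ and $J\ge1$. There is an algorithm that uses $O(dJ^2/\delta^2)$ evaluations and returns, for every $f\in\mathcal S_d(k,c)$, a point $X$ with*

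$$\mathbb E\,d_H(X,x^*)\le2^{-J}d .$$

*In particular, $O(\delta^{-2}d\log^2(d/\beta))$ evaluations find $x^*$ with probability at least $1-\beta$.*

On this class, the exponential budgets of [12] can thus be replaced by a near-linear one. The result is not explained by an absence of local maxima, since these occur for every $c>2$ (Proposition A.2).

## 5 Submodularity and conditioning: the warm start case

We now give the algorithm a root $x_0$ with $d_H(x_0,x^*)\le r$. Flipping one bit at a time defines a tree of depth $r$ and branching factor $d$, which covers at most $(ed/r)^r$ distinct points. We ask when the branching factor can be made independent of $d$.

### 5.1 The guided descent algorithm

At a vertex $w$, let $L=\{i:w_i=0\}$ and $H=\{i:w_i=1\}$. We look for an element of $S=\{i:w_i\ne x_i^*\}$.

For $\pi\in[0,1]^d$ and $0\le t\le\ell$, let $x^+(t)$ equal $t\pi$ on $L$ and $1$ on $H$. Let $x^-(t)$ equal $0$ on $L$ and $1-t\pi$ on $H$. Define $v^w(\pi)=m+(1-2\kappa_2)\mathbf 1$, where

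$$m_i=\int_0^\ell e^t\,\partial_iF(x^+(t))\,dt\quad(i\in L),\qquad m_i=-\int_0^\ell e^t\,\partial_iF(x^-(t))\,dt\quad(i\in H).$$

Since $e^t$ is a probability density on $[0,\ell]$, the map $v^w$ is a field. The time $\ell=\ln2$ is the one at which the term $G(w)$ cancels in the analysis.

---

**Algorithm 3** Guided descent

**Require:** root $x_0$, radius $r$, margin $\delta=1/c-\kappa_2>0$

1. Set $w=x_0$ and evaluate $f(w)$.
2. Repeat $r$ times:
   - Set $\pi=\text{Ascent}\big(v^w,\ \mathbf 1/d,\ \delta/18,\ \lceil36(\ln d+2)/\delta^2\rceil\big)$.
   - Draw $i$ with probability $\pi_i/|\pi|$, flip $w_i$, and evaluate $f(w)$.
3. Return the best visited point.

---

### 5.2 Analysis of the guided descent

**Proposition 5.1. (Finding a wrong bit).** *Let $c<c_2$ and $f\in\mathcal S_d(1,c)$. At any vertex $w\ne x^*$, the coordinate drawn by Algorithm 3 belongs to $S$ with probability at least $\delta^2/9$.*

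This probability depends neither on $d$ nor on the number of wrong bits.

**Theorem 5.2. (Bounded branching below $1+1/\ln2$).** *Let $c<c_2$, $\delta=1/c-\kappa_2$, $f\in\mathcal S_d(k,c)$ and $d_H(x_0,x^*)\le r$ with $r\ge1$. Independent repetitions of Algorithm 3 find $x^*$ with probability at least $2/3$ using*

$$O\big((3/\delta)^{2r+2}\,r\,d\log d\big)$$

*evaluations.*

**Theorem 5.3. (Lower bound above $1+1/\ln2$).** *For every $c>c_2$, there are $\lambda,M>0$ with the following property. Let $r\ge2$ and $d\ge Mr$ be even. There is a root $x_0$ such that, for every randomized algorithm and budget $n$, some $f\in\mathcal S_d(k,c)$ with $d_H(x_0,x^*)=r$ satisfies*

$$\mathbb P\big(x^*\in\{x_1,\dots,x_n\}\big)\le n\,(r/d)^{\lambda r}.$$

For example, take $r=\Theta(\log d)$. Polynomially many evaluations suffice below $c_2$, whereas $d^{\Omega(\log d)}$ are needed above it.

For $c_1<c<c_2$, the exponential dependence on $r$ in Theorem 5.2 is necessary. To see this, put the instance of Theorem 4.1 on the first $r$ coordinates (with $r$ even), add $-k\sum_{i>r}x_i$, and take $x_0=\mathbf 0$. In this window the complexity is therefore $2^{\Theta(r)}$, up to polynomial factors in $d$.

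## 6 Conclusion and extensions

For submodular objectives, conditioning starts to improve the worst-case approximation error at $1+\sqrt2$, and it starts to permit bounded branching at $1+1/\ln2$. Three questions remain: (1) whether exact optimization is polynomial for every $c<1+\sqrt2$, (2) what happens at the two thresholds themselves, and (3) whether deterministic algorithms attain the same constants.

## A Limits of the baselines

All our lower bounds use the following standard argument.

**Hiding principle.** Let $z$ be random, let $f_z$ be the corresponding function, and let $f_0$ be a fixed function. Suppose that each $x$ has an event $E_x$, determined by $z$ and of probability at most $\rho$, outside which $f_z(x)=f_0(x)$. Fix the random seed of an algorithm and run it on $f_0$. With probability at least $1-n\rho$, none of its $n$ points triggers its event, and then the run on $f_z$ is identical. Averaging over the seed gives a value of $z$ for which the algorithm, run on $f_z$, triggers an event with probability at most $n\rho$.

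For even $d$, let $z$ be uniform among the vertices of weight $d/2$, and set $u(x)=1-2d_H(x,z)/d$. Then $u(x)=(4|x\wedge z|-2|x|)/d$, and $|x\wedge z|$ counts the successes in $d/2$ draws without replacement. Hoeffding's inequality [11] gives, for each fixed $x$,

$$\mathbb P(|u(x)|>\varepsilon)\le2e^{-\varepsilon^2d/4}. \tag{6}$$

**Proposition A.1. (Conditioning alone).** *Without submodularity, finding the maximizer with constant probability takes $2^{\Omega(d)}$ evaluations for every fixed $c>1$ and even $d$.*

*Proof.* Let $f_z(x)=-h(d_H(x,z))$ with $h(t)=\max\{t/c,\min\{t,d/(c+1)\}\}$. This function is 1-Lipschitz and has conditioning number at most $c$. It equals $-d/(c+1)$ whenever $|u(x)|\le(c-1)/(c+1)$. Apply (6) and the hiding principle. ∎

**Proposition A.2. (Local search stops at 2).** *If $c<2$, every $x\ne x^*$ has a strictly better neighbor, for every $f\in\mathcal S_d(1,c)$. If $c>2$ and $d$ is even, some $f\in\mathcal S_d(1,c)$ has a suboptimal point that is strictly better than every other point within distance $(1-2/c)d$.*

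*Proof.* At a vertex $x$, the quantity $\langle\nabla F(x),x^*-x\rangle$ is the sum of the gains from flipping each wrong bit. By (2) and (5), it is at least $(2/c-1)d_H(x,x^*)$. This proves the first claim.

For the second, let $\theta=1-2/c$, and let $a,b$ be the fractions of ones in the two halves of $x$. The directed cut function $f=\frac d2[a(1-b)+\theta b(1-a)]$ is submodular and 1-Lipschitz. Take $x^*$ to be the point with $(a,b)=(1,0)$. The inequality of Definition 2.1 is affine in each of $a$ and $b$ and holds at the four corners, so it holds everywhere.

With $b'=1-b$, we have $2f/d=\theta-\theta(a+b')+(1+\theta)ab'$. This is less than $\theta$ when $0<a+b'\le2\theta$, so the point with $(a,b)=(0,1)$ has the required property. ∎

## B Proofs of the theoretical results

**Proof of Lemma 3.1.** Averaging Definition 2.1 over $X\sim x$ gives (2). Concavity along the direction $(\mathbf 1-x)\odot x^*$ and the Lipschitz property give

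$$f(x^*)-\langle x,\mathbf 1-x^*\rangle\le F(x\vee x^*)\le F(x)+\langle\nabla F(x),(\mathbf 1-x)\odot x^*\rangle,$$

which is (3). The same argument with $x\wedge x^*$ gives (4). Their sum is (5). ∎

**Proof of Lemma 3.2.** Since $e^s\le1+s+s^2$ for $|s|\le1$, a Bernoulli variable $\xi$ with mean $p$ satisfies $\ln\mathbb Ee^{s(\xi-p)}\le s^2p(1-p)$ for $|s|\le1$. Hence

$$\mathrm{KL}(y,p^{t+1})-\mathrm{KL}(y,p^t)=\sum_i\Big[\ln(1-p_i^t+p_i^te^{\eta\hat v_i})-\eta\hat v_iy_i\Big]\le-\eta\langle\hat v,y-p^t\rangle+9\eta^2V(p^t).$$

Take expectations, sum over $t$, and use $\mathrm{KL}\ge0$. ∎

**Proof of Theorem 4.1.** Let $z$ and $u=u(x)$ be as in Appendix A. Define

$$f_z(x)=\frac d4\big[\psi(u)-s^2\big],\qquad s=\frac{2|x|}d-1,\qquad\psi(u)=\operatorname{sign}(u)\,(|u|-\varepsilon)_+^2 .$$

*Submodularity and Lipschitz constant.* Let $a$ and $b$ be the fractions of ones of $x$ inside and outside the support of $z$. Then $u=a-b$ and $s=a+b-1$, so $f_z=\frac d2\varphi(a,b)$ with

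$$\varphi(a,b)=\tfrac12\big[\psi(a-b)-(a+b-1)^2\big].$$

The derivative $\psi'(u)=2(|u|-\varepsilon)_+$ is 2-Lipschitz. The partial derivatives $\pm\psi'(u)/2-s$ of $\varphi$ are therefore nonincreasing in both $a$ and $b$. Their absolute values are at most

$$|u|+|s|=\max\{|2a-1|,|2b-1|\}\le1.$$

Each marginal of $f_z$ is an average of one of these derivatives over an interval of length $2/d$. Thus $f_z$ is submodular and 1-Lipschitz.

*Conditioning.* We claim that $1-u|u|\ge2\kappa_1(1-u)$ on $[-1,1]$. For $u\ge0$, this follows from $1+u\ge2\kappa_1$. For $u<0$, the difference of the two sides is $(u+\kappa_1)^2$, because $\kappa_1^2+2\kappa_1=1$. Since $\psi'(t)\ge2|t|-2\varepsilon$, we obtain

$$\psi(1)-\psi(u)\ge1-u|u|-2\varepsilon(1-u)\ge2(\kappa_1-\varepsilon)(1-u).$$

At $x=z$ we have $u=1$ and $s=0$. Hence $f_z(z)-f_z(x)\ge(\kappa_1-\varepsilon)\,d_H(x,z)$, and $f_z\in\mathcal S_d(1,c)$ with $x^*=z$.

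*Hiding.* If $|u(x)|\le\varepsilon$, then $f_z(x)=-ds^2/4$, which does not depend on $z$. Such a point has error at least $(1-\varepsilon)^2d/4$ and distance at least $(1-\varepsilon)d/2$ from $z$. The hiding principle and (6) complete the proof. ∎

**Proof of Proposition 4.2.** *Step 1: integration along a ray.* Fix $z\in[0,1]^d$. For $t\ge1$, let $x(t)=\Pi(p+t(z-p))$ and $h(t)=G(x(t))$. We show that

$$G(z)\le\sum_i\gamma_{p_i}(z_i)+\langle m(z),x^*-p\rangle,\qquad m(z)=\int_1^\infty\frac{\nabla F(x(t))+\mathbf 1-2x(t)}{t^3}\,dt. \tag{7}$$

Let $s_i$ be the value of $s$ in $\gamma_{p_i}(z_i)$. Set $e_i=-p_i$ if $z_i<p_i$, and $e_i=1-p_i$ otherwise. Then $x_i(t)-p_i=e_i\min\{ts_i,1\}$.

If $ts_i<1$, we have $x_i-p_i=tx_i'$. If $ts_i>1$, we have $x_i'=0$ and $\partial_iF\cdot(p_i-x_i)\le|e_i|$. Except at finitely many $t$, it follows that

$$\langle\nabla F(x),p-x\rangle\le th'(t)+\sum_i|e_i|\,\mathbb I\{ts_i>1\}.$$

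We also have the identity

$$\|x-x^*\|_1=2V(p)+\langle\mathbf 1-2p,x-p\rangle+\langle\mathbf 1-2x,x^*-p\rangle .$$

Substituting both into (5) gives

$$2h-th'\le2V(p)+\sum_i\Big[(1-2p_i)e_i\min\{ts_i,1\}+|e_i|\,\mathbb I\{ts_i>1\}\Big]+\langle\nabla F(x)+\mathbf 1-2x,x^*-p\rangle .$$

Multiply by $t^{-3}$ and integrate over $[1,\infty)$. Since $h$ is bounded, the left side gives $-\int_1^\infty(h/t^2)'\,dt=G(z)$. The last term gives $\langle m(z),x^*-p\rangle$. In the remaining terms, coordinate $i$ contributes

$$p_i(1-p_i)+(1-2p_i)e_i\Big(s_i-\frac{s_i^2}2\Big)+|e_i|\frac{s_i^2}2 .$$

This equals $\gamma_{p_i}(z_i)$, because $e_is_i=z_i-p_i$ and $|e_i|-(1-2p_i)e_i=2p_i(1-p_i)$. This proves (7).

*Step 2: the unknown point $z(x^*)$.* Let $\Phi(y)=F(z(y))$ for $y\in\mathcal X$. Since $a\le b$, the map $y\mapsto z(y)$ exchanges $\vee$ and $\wedge$, so $\Phi$ is submodular. The vector $g=\mathbb E\hat g$ has entries $g_{i_j}=\Phi(y^j)-\Phi(y^{j-1})$.

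Add the elements of $x^*$ in the order $i_1,\dots,i_d$. By submodularity, $\Phi(x^*)\ge\Phi(\mathbf 0)+\langle g,x^*\rangle$. On the other hand, each vector $\mathbb I\{p>\theta\}$ is one of the $y^j$, so

$$\int_0^1F(z^\theta)\,d\theta=\Phi(\mathbf 0)+\langle g,p\rangle .$$

Applying (2) at $z(x^*)$ now gives

$$\kappa\Delta(x^*)\le G(z(x^*))\le\int_0^1G(z^\theta)\,d\theta-\langle g,x^*-p\rangle .$$

Bound each $G(z^\theta)$ by (7). The coordinate $z_i^\theta$ equals $a_i$ with probability $p_i$ and $b_i$ otherwise. Moreover, $\mathbb E\hat m=\int_0^1m(z^\theta)\,d\theta$. The proposition follows. ∎

**Proof of Theorem 4.3.** Apply Proposition 4.2 with $p_i=1/2$, $a_i=(1-\kappa_1)/2$ and $b_i=(1+\kappa_1)/2$. Then $\Delta(x^*)=d/\sqrt2$, and each value of $\gamma$ is $(1+\kappa_1^2)/4=\kappa_1/\sqrt2$. The resulting vector $u\in[-2,2]^d$ satisfies

$$\langle u,x^*-\mathbf 1/2\rangle\ge\lambda d,\qquad\lambda=\delta/\sqrt2<1/2. \tag{8}$$

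(i) Draw $\hat u$ by Algorithm 2 and return $X\sim\mathbf 1/2+\hat u/4$. Then $\mathbb E\,d_H(X,x^*)=d/2-\langle u,x^*-\mathbf 1/2\rangle/2$, and (8) gives the claim.

(ii) Keep this vector $u$, and consider the field $v(p)=\nabla F(p)+\mathbf 1-2p+\lambda u$. Write $y=p-\mathbf 1/2$, so that $V(p)=d/4-\|y\|_2^2$. By (5) and (8),

$$\begin{aligned}2G(p)&\le2V(p)+\langle v(p),x^*-p\rangle-\lambda\langle u,x^*-p\rangle\\&\le\frac d2-2\|y\|_2^2+\lambda\langle u,y\rangle-\lambda^2d+\langle v(p),x^*-p\rangle .\end{aligned}$$

Since $\lambda\langle u,y\rangle-2\|y\|_2^2\le\lambda^2\|u\|_2^2/8\le\lambda^2d/2$, we get

$$G(p)\le\frac d4-\frac{\delta^2d}8+\frac12\langle v(p),x^*-p\rangle .$$

Run Algorithm 1 from $\mathbf 1/2$ with $\eta=\delta^2/36$ and $T=\lceil576/\delta^4\rceil$. Lemma 3.2 gives $\mathbb E\langle v(p),x^*-p\rangle\le\delta^2d/8$. Return $X\sim p$. ∎

**Proof of Theorem 4.4.** *Step 1: choice of $a$ and $b$.* Let $\sigma=2-\sqrt3$, so that $2\sigma=1-\kappa_0$ and $\sigma^2=1-2\kappa_0$. For a scalar $p\le1/2$, set

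$$a(p)=\frac p2,\qquad b(p)=p\Big(1-\frac{(\sigma-p)_+}{1-p}\Big).$$

For $p>1/2$, set $a(p)=1-b(1-p)$ and $b(p)=1-a(1-p)$. In both cases,

$$a\le b,\qquad b\ge p/2,\qquad1-a\ge(1-p)/2. \tag{9}$$

We claim that

$$p\,\gamma_p(a)+(1-p)\,\gamma_p(b)\le\kappa_0\big[p(1-a)+(1-p)b\big]. \tag{10}$$

Since $\gamma_{1-p}(1-z)=\gamma_p(z)$, it suffices to treat $p\le1/2$. Write $q=1-p$ and $s=(\sigma-p)_+/q$. The left side of (10) minus the right side equals

$$pq\sigma^2+p\Big[\frac{pq}4-(1-2p+\kappa_0)\frac p2\Big]+q\big[pqs^2-2(\sigma-p)ps\big]=p\,R(p),$$

where

$$R(p)=q\sigma^2-(\sigma-p)_+^2-\frac p4(1+2\kappa_0-3p).$$

For $p\le\sigma$, we have $R(p)=p(2\kappa_0-1-p)/4\le0$. On $[\sigma,1/2]$, the function $R$ is convex, with $R(\sigma)\le0$ and $R(1/2)=(9-20\kappa_0)/16<0$. This proves (10).

*Step 2: the field.* Apply $a$ and $b$ coordinatewise and define

$$v(p)=u(p,a,b)-\kappa_0(\mathbf 1-a-b).$$

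By (10), the sum in Proposition 4.2 is at most $\kappa_0\Delta(p)$. Also, $\Delta(x^*)-\Delta(p)=\langle\mathbf 1-a-b,x^*-p\rangle$. Using (9), we conclude that

$$\langle v(p),x^*-p\rangle\ge\delta\,\Delta(x^*)\ge\frac\delta2\|p-x^*\|_1 .$$

Since $V(p)\le\|p-x^*\|_1$, Lemma 3.2 with $\eta=\delta/36$ gives

$$\mathbb E\|p-x^*\|_1\le\frac{144\,\mathrm{KL}(x^*,p^1)}{\delta^2T}. \tag{11}$$

*Step 3: restarts.* Draw $w^1$ uniformly in $\mathcal X$. Given $w^j$, run Algorithm 1 from the point $p^1\in(0,1)^d$ with $|p_i^1-w_i^j|=2^{-j}$ for all $i$, using $T=\lceil864j/\delta^2\rceil$. Then draw $w^{j+1}\sim p$.

Suppose that $\mathbb E\,d_H(w^j,x^*)\le2^{-j}d$, which holds for $j=1$. Then

$$\mathbb E\,\mathrm{KL}(x^*,p^1)\le2^{-j}d\,(j\ln2+2)\le3j\,2^{-j}d .$$

By (11), $\mathbb E\,d_H(w^{j+1},x^*)\le2^{-j-1}d$. Return $w^J$. The total number of ascent steps is $O(J^2/\delta^2)$. The last assertion follows from Markov's inequality with $J=\lceil\log_2(d/\beta)\rceil$. ∎

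**Proof of Proposition 5.1.** Let $s=|S|\ge1$, and let $\mathbf 1_S$ be the indicator of $S$. Fix $\pi\in[0,1]^d$ and set $h(t)=G(x^+(t))$. Inequality (3), together with $(1-t\pi_i)\partial_iF\le\partial_iF+t\pi_i$, gives

$$h(t)\le\sum_{i\in L\cap S}\partial_iF(x^+(t))+t\,\pi(L)+|S\cap H| .$$

Add $h'(t)=-\sum_{i\in L}\pi_i\,\partial_iF(x^+(t))$, multiply by $e^t$, and integrate over $[0,\ell]$. Since $\int_0^\ell te^t\,dt=2\ell-1$, we obtain

$$2G(x^+(\ell))-G(w)\le\sum_{i\in L}m_i(\mathbf 1_S-\pi)_i+(2\ell-1)\pi(L)+|S\cap H| .$$

Inequality (4) gives the same bound for $x^-(\ell)$, with $L$ and $H$ exchanged.

Let $x$ equal $\ell\pi$ on $L$ and $1-\ell\pi$ on $H$. Then $x\vee w=x^+(\ell)$ and $x\wedge w=x^-(\ell)$. By submodularity, $G(x)\le G(x^+(\ell))+G(x^-(\ell))-G(w)$. Adding the two bounds therefore yields

$$2G(x)\le\langle m,\mathbf 1_S-\pi\rangle+(2\ell-1)|\pi|+s .$$

By (2), $G(x)\ge\kappa\,(s+\ell|\pi|-2\ell\pi(S))$. We have $\kappa=\kappa_2+\delta$ and $2\kappa_2\ell-2\ell+1=1-2\kappa_2$. Combining these facts gives

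$$\langle v^w(\pi),\mathbf 1_S-\pi\rangle\ge2\delta(s+\ell|\pi|)-4\kappa\ell\,\pi(S)\ge\delta(s+|\pi|)-3\pi(S). \tag{12}$$

Now let $\pi$ be the output of the ascent, and set $A=\pi(S)$ and $B=|\pi|>0$. We have $\mathrm{KL}(\mathbf 1_S,\mathbf 1/d)\le s(\ln d+2)$ and $V(\pi)\le B$. By Lemma 3.2, the expectation of the left side of (12) is at most $\delta(s+\mathbb EB)/2$. Hence

$$\mathbb EA\ge\frac\delta6(s+\mathbb EB)\ge\frac\delta3\sqrt{s\,\mathbb EB}.$$

Since $A\le s$, the Cauchy–Schwarz inequality gives

$$(\mathbb EA)^2\le\mathbb E[A/B]\;\mathbb E[AB]\le\mathbb E[A/B]\;s\,\mathbb EB .$$

The probability of drawing a coordinate of $S$ is thus $\mathbb E[A/B]\ge\delta^2/9$. ∎

**Proof of Theorem 5.2.** By Proposition 5.1, the first $d_H(x_0,x^*)$ steps of a descent all correct a wrong bit with probability at least $(\delta/3)^{2r}$. In that case the descent visits $x^*$. Each descent uses $O(r\delta^{-2}d\log d)$ evaluations. Among $\lceil2(3/\delta)^{2r}\rceil$ independent descents, at least one succeeds with probability at least $1-e^{-2}>2/3$. ∎

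**Proof of Theorem 5.3.** Split the coordinates into halves $I_1$ and $I_2$. Let $x_0$ be $0$ on $I_1$ and $1$ on $I_2$. Set $m=r/2$, and choose independent uniform subsets $S_j\subset I_j$ of size $m$.

For a point $x$, count the coordinates where it differs from $x_0$. Let $m\alpha_j$ be their number in $S_j$, let $my_j$ be their number in $I_j\setminus S_j$, and set $s_j=\alpha_j+y_j$. The maximizer $x^*$ will be the point with $\alpha_1=\alpha_2=1$ and $y_1=y_2=0$. Thus $d_H(x,x^*)=mN$, where

$$N=\sum_{j=1}^2(1-\alpha_j+y_j).$$

*Step 1: construction.* Let $K\ge4$ be a large constant. Set $\eta=K^{-2}$ and $\varepsilon=\eta^{1/\eta}$. Define

$$\omega(t)=(1-t)_+^2,\qquad\chi(t)=\big((t/2)^\eta-\eta\big)_+^2,\qquad Z=\frac{s_1+s_2}K,\qquad B=\alpha_1\alpha_2\,\chi(\alpha_1+\alpha_2),$$

$$C(\alpha,y)=\big(1-(\alpha-\varepsilon)_+\big)\big(e^{-y-\min(\alpha,\varepsilon)}-e^{-K}\big)_+,$$

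$$Q=\int_0^{s_1}\Big[\omega\Big(\frac tK\Big)-\omega\Big(\frac{t+s_2}K\Big)\Big]dt+B\,\omega(Z).$$

The integral in $Q$ equals $K^{-1}\int_0^{s_1}\int_0^{s_2}|\omega'((t+t')/K)|\,dt'\,dt$. It is therefore symmetric in $s_1,s_2$, and at most $\min(s_1,s_2)$. On the domain $\alpha_j\in[0,1]$, $y_j\ge0$, let

$$g=\sum_{j=1}^2\Big[s_j+2(1-\kappa_2)\,C(\alpha_j,y_j)+4\,\omega(s_j/K)\Big]-2\kappa_2Q,\qquad f=-\frac{m\,g}{1+8/K}.$$

*Step 2: derivatives of $C$ and $B$.* Write $y'=y+\min(\alpha,\varepsilon)$. The right partial derivatives of $C$ are

$$\partial_yC=-\big(1-(\alpha-\varepsilon)_+\big)e^{-y'}\mathbb I\{y'<K\},\qquad\partial_\alpha C=\begin{cases}-e^{-y'}\mathbb I\{y'<K\},&\alpha<\varepsilon,\\-(e^{-y'}-e^{-K})_+,&\alpha\ge\varepsilon.\end{cases}$$

Both lie in $[-1,0]$, and both are nondecreasing in each of $\alpha$ and $y$.

The other terms of $g$ have Lipschitz gradients, so it suffices to check their second derivatives almost everywhere. For $t\in[0,2]$ and $\rho=(t/2)^\eta$, the function $t\chi'(t)=2\eta\rho(\rho-\eta)_+$ is nondecreasing. It follows that

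$$0\le t\chi'\le2\eta,\qquad\chi+t\chi'\le1,\qquad-t\chi'\le t^2\chi''\le4\eta^2 .$$

Take $t=\alpha_1+\alpha_2$, and let subscripts on $B$ denote derivatives in $\alpha_1,\alpha_2$. Then $0\le B\le1$ and

$$\alpha_2\chi\le B_1\le\alpha_2,\qquad B_{11}=2\alpha_2\chi'+\alpha_1\alpha_2\chi''\le5\eta,\qquad B_{12}=\chi+t\chi'+\alpha_1\alpha_2\chi''\ge\chi . \tag{13}$$

The symmetric bounds hold for $B_2$ and $B_{22}$. We also have

$$(B_1+B_2-1)_+^2\le2BB_{12}. \tag{14}$$

Indeed, the left side vanishes if $t\le1$. If $t>1$, then $\chi\ge(1-2\eta)^2\ge3/4$, so the right side is at least $\alpha_1\alpha_2$. The left side is at most $(\alpha_1+\alpha_2-1)^2\le\alpha_1\alpha_2$.

*Step 3: submodularity and Lipschitz constant.* Let $D_0=\partial_{y_1}$, $D_1=\partial_{\alpha_1}$, $E_0=\partial_{y_2}$ and $E_1=\partial_{\alpha_2}$. Increasing $x$ increases the variables of $I_1$ and decreases those of $I_2$. By the symmetry of $g$, submodularity of $f$ follows if each $D_ag$ is nondecreasing in $(\alpha_1,y_1)$ and nonincreasing in $(\alpha_2,y_2)$.

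For $a\in\{0,1\}$,

$$D_aQ=\omega(s_1/K)-\omega(Z)+aB_1\omega(Z)+\frac{B\omega'(Z)}K\ \in\ [-2/K,\,1]. \tag{15}$$

Since $\omega$ is convex and nonincreasing, for $b\in\{0,1\}$ we have

$$D_bD_aQ=\frac{\omega'(s_1/K)-\omega'(Z)}K+abB_{11}\omega(Z)+\frac{(a+b)B_1\omega'(Z)}K+\frac{B\omega''(Z)}{K^2}\le\frac7{K^2}\,\mathbb I\{Z<1\}.$$

When $Z<1$, the convex term $4\omega(s_1/K)$ has second derivative $8/K^2$. As $2\kappa_2<1$, this compensates for the term $-2\kappa_2Q$. With the monotonicity of the derivatives of $C$, it follows that $D_ag$ is nondecreasing in $(\alpha_1,y_1)$.

The derivative $E_bD_aQ$ vanishes for $Z>1$. For $Z<1$, it equals

$$abB_{12}(1-Z)^2+\frac{2(1-Z)}K(1-aB_1-bB_2)+\frac{2B}{K^2}.$$

If $ab=0$, every term is nonnegative. If $a=b=1$, the sum is nonnegative by (14) and the arithmetic–geometric mean inequality. Hence $D_ag$ is nonincreasing in $(\alpha_2,y_2)$, and $f$ is submodular.

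Finally, Step 2 and (15) give $-1-8/K\le D_ag\le1+2/K$. The same holds for $E_bg$, so $f$ is 1-Lipschitz.

*Step 4: conditioning.* Consider the limiting function

$$g^\circ=\sum_{j=1}^2\big[s_j+2(1-\kappa_2)(1-\alpha_j)e^{-y_j}\big]-2\kappa_2\alpha_1\alpha_2 .$$

Let $g_*$ and $g_*^\circ$ be the values of $g$ and $g^\circ$ at $x^*$, and write $\bar\alpha_j=1-\alpha_j$. Using $2\bar\alpha_1\bar\alpha_2\le\bar\alpha_1+\bar\alpha_2$ and then $y_j\ge\bar\alpha_jy_j$, we find

$$\begin{aligned}g^\circ-g_*^\circ-\kappa_2N&\ge\sum_j\big[(1-\kappa_2)(y_j+2\bar\alpha_je^{-y_j})-\bar\alpha_j\big]\\&\ge\sum_j\bar\alpha_j\Big[\frac{y_j+2e^{-y_j}}{1+\ell}-1\Big]\ge0 .\end{aligned}$$

The last step holds because the minimum of $y+2e^{-y}$ is $1+\ell$.

Now let $K\to\infty$. On the convex region $y_1+y_2\le\sqrt K$, which contains $x^*$, all partial derivatives of $g-g^\circ$ tend to zero uniformly. For the terms in $C$ and $\omega$, this follows from their formulas. For $Q$, use (15), the fact that $Z\to0$ uniformly on the region, and the bound $|B_1-\alpha_2|\le t(1-\chi(t))$ from (13). This bound tends to zero uniformly on $[0,2]$, because $\chi$ is nondecreasing and tends to $1$ at every $t>0$. Integrating from $x^*$ gives $g-g_*\ge(\kappa_2-o(1))N$ on the region.

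Outside the region, we use $Q\le(s_1+s_2)/2+1$ and $g_*\le14$. Since $\kappa_2<1/2$ and $y_1+y_2>\sqrt K$, for large $K$ we get

$$g-g_*\ge(1-\kappa_2)(y_1+y_2)-15\ge\kappa_2(y_1+y_2+2)\ge\kappa_2N .$$

The conditioning number of $f$ is therefore at most $(1+8/K)/(\kappa_2-o(1))$, uniformly in $r$ and $d$. This tends to $c_2$. We fix $K=K(c)$ such that $f\in\mathcal S_d(1,c)$.

*Step 5: hiding.* The numbers $s_1,s_2$ depend on $x$ but not on $S_1,S_2$. Let $f_0(x)$ be the value of the formula for $f$ at $\alpha_j=0$, $y_j=s_j$. Let $E_x$ be the event that some $j$ has both $s_j<K+1$ and $\alpha_j>\varepsilon$.

Outside $E_x$, we have $C(\alpha_j,y_j)=C(0,s_j)$ for both $j$. We also have $B\omega(Z)=0$, since either $Z\ge1$ or $\alpha_1+\alpha_2\le2\varepsilon$. Hence $f(x)=f_0(x)$ outside $E_x$.

Suppose that $s_j<K+1$ and $d\ge(K+1)r$. The coordinates where $x$ differs from $x_0$ then form a fraction at most $(K+1)r/d$ of $I_j$. A union bound over the choices of $\lceil\varepsilon m\rceil$ elements among the $m$ elements of $S_j$, and over $j$, gives

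$$\mathbb P(E_x)\le2\cdot2^m\Big(\frac{(K+1)r}d\Big)^{\varepsilon m}.$$

If $d/r\ge M:=4^{2/\varepsilon}(K+1)^2$, this is at most $(r/d)^{\varepsilon r/4}$. Evaluating $x^*$ triggers its event, because $s_j=\alpha_j=1$ there. The hiding principle proves the theorem with $\lambda=\varepsilon/4$. ∎
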